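# Selecting every well supported branch at once. A majority rule for leaf relocations

Claude

*Autonomous unpublished manuscript*

## Abstract

The majority rule says that the branches occurring in more than half of a collection of evolutionary trees fit into one tree. In large trees a few misplaced leaves can prevent any deep branch from recurring exactly, and the rule then says little. In this paper the rule is extended to branches that recur approximately. Any $N$ trees on the same $n$ leaves have a consensus tree with the following property, simultaneously for all bipartitions and all $k$. If a fraction $\rho>1/2$ of the trees contain a bipartition up to $k$ leaf relocations, then the consensus contains it up to $60k\rho/(2\rho-1)$ relocations. The constant $60$ cannot be replaced by any number below $1$, for any rational $\rho\in(1/2,1)$. The consensus is produced by a deterministic polynomial time algorithm with no parameters. With a larger constant, a randomized version succeeds with high probability in nearly linear expected time. The same analysis gives a branch by branch guarantee for fitting a tree to a list of candidate branches with prescribed tolerances.

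*Keywords:* Approximation; Character compatibility; Consensus tree; Majority rule; Phylogeny; Transfer bootstrap

## 1. Introduction

A phylogenetic analysis seldom ends with one tree. Bootstrap replicates, posterior samples and different genes each give a collection of trees, and the branches on which the collection agrees must then be selected. The standard tool is the majority rule of Margush and McMorris [15]: the branches that occur in more than half of the trees are compatible, so a single tree reports all of them.

Exact agreement becomes rare as trees grow. A branch that separates ten thousand species from ten thousand others is counted as absent if one species is on the wrong side. Badger, Kearney, Li, Tsang and Jiang [1] proposed to score a branch by the number of leaves that must be relocated for it to appear in a tree. The same quantity underlies the transfer bootstrap of Lemoine et al. [14], which detects deep branches that the classical bootstrap misses.

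This relaxation gives up the property that made the majority rule useful. Branches that are approximately present in most trees need not be compatible, and there can be exponentially many of them. One can measure the support of the branches of a given tree, or search for a tree with a good total score. Neither assures a biologist that a particular well supported branch will be represented.

In this paper that assurance is restored. *For any collection of trees on a common leaf set there is one tree that contains, up to $O(k)$ relocations, every bipartition that two thirds of the trees contain up to $k$ relocations.* The same tree serves for all $k$, and two thirds may be replaced by any fraction above one half. The error on a branch does not depend on the number of leaves, the number of trees, or the noise on other branches. The dependence on the size of the majority is optimal up to a constant factor, and the tree can be found by a randomized algorithm in nearly linear time.

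## 2. From many trees to one: approximate majorities

Let $S$ be a set of $n\ge 3$ labels. A *tree* is unrooted, has no vertex of degree two, and has its leaves labeled bijectively by $S$. It need not be binary. Each edge induces a bipartition of $S$, whose two parts are called *sides* of the tree. Any two sides of a tree are nested, are disjoint, or have union $S$.

The distance between bipartitions $(B,S-B)$ and $(Z,S-Z)$ is $\min\{|B\triangle Z|,\ n-|B\triangle Z|\}$. This is a metric. The distance from a tree $T$ to a bipartition $\beta=(B,S-B)$ is

$$d(T,\beta)=\min\{|Z\triangle B| : Z \text{ is a side of } T\}.$$

It equals $n-s(T,\beta)$ for the similarity $s$ of [1], and it is the *transfer index* of [14]. Singletons are sides, so $d(T,\beta)<\min\{|B|,|S-B|\}$. Consequently

$$d(T,\beta)\le |X\triangle B|\quad\text{if } X \text{ is a side of } T,\ X=\emptyset \text{ or } X=S. \tag{1}$$

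A *profile* is a list $T_1,\dots,T_N$ of trees on $S$. Define the *$k$-support* and the *mean distance* of $\beta$ by

$$\sigma_k(\beta)=\frac{|\{i: d(T_i,\beta)\le k\}|}{N},\qquad \mu(\beta)=\frac1N\sum_{i=1}^N d(T_i,\beta).$$

The transfer bootstrap support of a nontrivial $\beta$ is $1-\mu(\beta)/(p-1)$, where $p$ is the size of its smaller part.

To illustrate, let $T_1$ be the caterpillar with leaf order $x,1,2,\dots,n-1$, and let $T_2$ be the caterpillar with leaf order $1,2,\dots,n-1,x$. They share no nontrivial bipartition, so their majority rule tree is a star. Yet every bipartition of either tree has $\sigma_1=1$. This suggests the following problem.

**Approximate Majority Consensus (AMC)**

*Instance:* A profile $T_1,\dots,T_N$ on $S$.

*Problem:* Find one tree $T^*$ such that $d(T^*,\beta)\le c(\rho)\,k$ whenever $\sigma_k(\beta)\ge\rho>1/2$, where $c(\rho)$ depends on $\rho$ alone.

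The condition ranges over all bipartitions of $S$, including those that occur in no input tree. Its case $k=0$ is the majority rule, which can be computed in $O(Nn)$ time [12]. To our knowledge it was not known that **AMC** always has a solution, for any function $c$.

Earlier work on approximate agreement is of four kinds.

- *Optimizing a total score.* Fractional Character Compatibility (**FCC**) asks for a tree maximizing $\sum_{\beta\in R}s(T,\beta)$. It has a PTAS when $|R|=\Theta(n)$ [1], with additive error $\epsilon n^2$ in the total. The minimum-flip problem [6] is a rooted minimization version. Takazawa et al. [17] give heuristics for median trees under dissimilarities built from the transfer index. Section 3 shows that even an optimal **FCC** tree does not solve **AMC**.
- *Deleting unstable leaves.* Reduced consensus and rogue detection methods [16,18] report relationships on fewer leaves. In **AMC** every leaf may be misplaced with respect to some branch in some tree.
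- *Distances between whole trees.* Chauve et al. [4] give a 2-approximation for the median under the leaf removal distance. That distance is one number per tree. It can be of order $n$ when each branch is off by one leaf.
- *Robust clustering.* The algorithm of Balcan, Liang and Gupta [2] merges clusters by a median test while a neighborhood size increases. It is given global noise parameters $\alpha,\nu$, and it recovers a target clustering up to $\nu n$ points when all its clusters are larger than $6(\alpha+\nu)n$. In **AMC** the targets have all sizes, overlap each other, and have individual unknown noise levels.

The algorithm below shares with [2] the idea of merging by a robust test in order of size. Taking a median over the input trees is analogous to median rank aggregation [9]. The main difficulty is that the errors made on small branches must not accumulate in the large ones. Cohen-Addad et al. [8] overcame a similar difficulty for the total error in fitting tree metrics. Here it has to be overcome for each branch separately.

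Section 3 gives lower bounds, Section 4 solves **AMC**, and Section 5 treats lists of candidate branches.

## 3. Limits on a majority rule

Nothing is possible at $\rho=1/2$. Take two trees having bipartitions that together cut $S$ into four equal parts. Every tree is at distance at least $n/8$ from one of these two bipartitions. Above one half, the guarantee must deteriorate as follows.

**Theorem 3.1.** *For each rational $\rho\in(1/2,1)$ there are a profile and an integer $k\ge1$ such that, for every tree $T$, some bipartition $\beta$ has $\sigma_k(\beta)\ge\rho$ and $d(T,\beta)\ge k\rho/(2\rho-1)$.*

**Proof.** Write $\rho=a/N$. Form the graph whose vertices are the $a$-subsets of $\{1,\dots,N\}$, with $I$ and $I'$ adjacent when $I\cup I'=\{1,\dots,N\}$. This is a Kneser graph. It has $V\ge3$ vertices and is regular of degree $r=\binom{a}{N-a}$. If $i\in I$, then the number of neighbors of $I$ that contain $i$ is

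$$k=\binom{a-1}{N-a}=r\,\frac{2\rho-1}{\rho}\ge1 .$$

Create a set $P_I$ of $2r$ labels for each vertex $I$, and a label $x_{I,I'}$ for each ordered pair of adjacent vertices. Let

$$B_I=P_I\cup\{x_{I,I'},\,x_{I',I} : I' \text{ adjacent to } I\}.$$

For fixed $i$, the sets $B_I-\{x_{I',I}: i\in I'\}$ with $i\in I$ are pairwise disjoint. Let $T_i$ be a tree having all of them as sides. Then each $(B_I,S-B_I)$ has $k$-support at least $\rho$.

Suppose that a tree $T$ has sides $Z_I$ with $|Z_I\triangle B_I|<r$ for all $I$. Let $I,I',I''$ be distinct. Each of $P_I,P_{I'},P_{I''}$ has a label outside $(Z_I\triangle B_I)\cup(Z_{I'}\triangle B_{I'})$. Hence $Z_I$ and $Z_{I'}$ are not nested and do not cover $S$, so they are disjoint. Each of the $Vr$ labels $x_{I,I'}$ therefore lies in two of the sets $B_I$ and in at most one of the sets $Z_I$. Thus $\sum_I|B_I-Z_I|\ge Vr$, a contradiction. □

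A natural attempt at **AMC** is to solve **FCC** on the branches of the profile. One input tree can defeat this.

**Proposition 3.2.** *For each $N\ge2$ and all sufficiently large powers of two $n$, there is a profile in which $N-1$ trees contain a bipartition $\beta$, but every optimal **FCC** tree for the bipartitions of the profile, counted with multiplicity, has $d(T,\beta)>n/20$.*

**Proof.** Take $N-1$ copies of a balanced binary tree with central bipartition $\beta=(B,S-B)$. Add a caterpillar whose leaves alternate between $B$ and $S-B$. An optimal tree minimizes the sum of its distances to the given bipartitions. For the caterpillar this sum is $O(Nn\log n)$, since the smaller sides of a balanced tree have total size $O(n\log n)$.

Now let $T$ have a side $Z$ with $|Z\triangle B|\le n/20$. Let $A$ be a prefix of the caterpillar with $n/4\le|A|\le3n/4$. Each of $A,S-A$ meets each of $Z,S-Z$ in at least $n/8-1-n/20$ labels. If $A$ is replaced by a side of $T$, one of these four intersections becomes empty. So $T$ is at distance $\Omega(n)$ from $\Omega(n)$ given bipartitions, and it is not optimal. □

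The choice of distance also matters. The other common measure of how far $T$ is from containing $\beta$ is the *parsimony score* $\ell(T,\beta)$. Color the leaves by $\beta$; the score is the least number of bichromatic edges over all colorings of the internal vertices. No linear majority rule holds for it, however large the majority.

**Proposition 3.3.** *For all $\rho<1$ and $c>0$ there are a profile and an integer $k$ such that, for every tree $T$, some $\beta$ has $\ell(T_i,\beta)\le k$ in at least a fraction $\rho$ of the trees but $\ell(T,\beta)>ck$.*

**Proof.** We use a grid, as in the lower bounds for spanning trees with low crossing number [5]. Choose $N\ge2$ with $1-1/N\ge\rho$, and let $S=\{1,\dots,m\}^N$. Let $T_i$ be a caterpillar listing $S$ lexicographically, with coordinate $i$ least significant. For $1\le v<m$, let $\beta_{j,v}$ separate the points with $x_j\le v$ from the rest. For $i\ne j$ the leaf order of $T_i$ has at most $k=2m^{N-2}$ monochromatic runs, so $\ell(T_i,\beta_{j,v})\le k$.

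Draw any tree $T$ in the plane. Each of its $m^N$ pairs of cyclically consecutive leaves is separated by some $\beta_{j,v}$. So one $\beta_{j,v}$ separates at least $m^{N-1}/N$ pairs. The paths joining consecutive leaves use each edge twice, which gives $\ell(T,\beta_{j,v})\ge m^{N-1}/(2N)=km/(4N)$. Take $m$ large. □

## 4. A majority rule for leaf relocations

Our main result is the following.

**Theorem 4.1.** *Given a profile of $N$ trees on $n$ labels, a binary tree $T^*$ can be computed deterministically in $O(Nn^2\log n)$ time such that, for every bipartition $\beta$:*

1. *for every integer $k\ge0$ and every $\rho>1/2$, if $\sigma_k(\beta)\ge\rho$ then*
$$d(T^*,\beta)\le \frac{60\,k\rho}{2\rho-1};$$
2. $d(T^*,\beta)\le240\,\mu(\beta)$.

The algorithm is agglomerative and uses the following linkage.

**Definition 4.1.** A side $Z$ *$\tau$-holds* a nonempty set $X$ if $|X\cap Z|\ge\tau|X|$. Let $h_i^\tau(X,Y)$ be the least size of a side of $T_i$ that $\tau$-holds both $X$ and $Y$, or $n$ if there is no such side. Let $h^\tau(X,Y)$ be the $(\lfloor N/2\rfloor+1)$th smallest of these $N$ numbers.

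For $t<n$, then, $h^\tau(X,Y)\le t$ means that more than half of the trees have a side of size at most $t$ that $\tau$-holds both sets.

**Algorithm** *Majority Linkage*$(T_1,\dots,T_N)$.

1. Make each label a cluster.
2. While there are at least two clusters, choose two clusters $X,Y$ minimizing $h^{2/3}(X,Y)$ and replace them by $X\cup Y$. Ties are broken arbitrarily.
3. Return the tree $T^*$ of the merges, with its root suppressed.

Every cluster other than $S$ that is ever formed is a side of $T^*$.

The analysis considers one bipartition $\beta=(B,S-B)$ and one integer $k\ge0$ at a time. Take $|B|\le n/2$. If $|B|\le3k$, then every tree is within $3k$ of $\beta$. So in the lemmas of Sections 4.1 and 4.3 it is assumed that

$$3k<|B|\le n/2,\qquad t=|B|+k. \tag{2}$$

Note that $t<n$. A side is *short* if it has at most $t$ labels.

Section 4.1 shows that in a tree close to $\beta$ all short sides respect $\beta$, apart from one small set of labels. Section 4.2 identifies merges under which errors do not accumulate. Section 4.3 shows that all merges of value at most $t$ are of this kind, and that they assemble nearly all of $B$.

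### 4.1. One error set for all short sides

**Lemma 4.1.** *Assume* (2), *and let $d(T,\beta)\le k$. There is a set $E\subseteq S$ with $|E|\le2k+d(T,\beta)\le 3k$ such that*

(a) *$B-E$ is contained in a short side of $T$;*

(b) *for every short side $Z$ of $T$, either $Z-E\subseteq B$ or $Z-E\subseteq S-B$.*

**Proof.** Let $C$ be a side with $|C\triangle B|=d(T,\beta)$, and let $D=S-C$. Then $C$ is short, and both $C$ and $D$ have at least $|B|-k$ labels.

Consider two short sides that both contain $C$, or both contain $D$. They intersect, and their union has at most

$$2t-(|B|-k)=|B|+3k<n$$

labels. Hence they are nested. Let $C^+$ be the largest short side containing $C$. Let $D^+$ be the largest short side containing $D$, or $D$ itself if there is none. Put

$$E=(C^+-B)\cup(D^+\cap B).$$

Then $B-E=B-D^+\subseteq C$, which gives (a). Every side of $T$ contains, or is contained in, one of $C$ and $D$. So every short side lies in $C^+$ or in $D^+$, which gives (b).

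Let $p=|C-B|$ and $q=|B-C|$, so that $p+q=d(T,\beta)$. We have

$$|C^+-B|\le t-|C\cap B|=k+q.$$

If $D^+$ is short, then

$$|D^+\cap B|\le t-|D-B|=t-(n-|B|-p)\le k+p.$$

Otherwise $|D^+\cap B|=q\le k$. In both cases $|E|\le2k+p+q$. □

### 4.2. Merging without accumulating errors

In this subsection $B$ is any subset of $S$, and $w$ is any nonnegative weight function on $S$. Write $w(X)=\sum_{x\in X}w(x)$. The weight of a label will measure how often it is misplaced.

**Definition 4.2.** A nonempty set $X\subseteq S$

- *leans in* if $|X-B|\le|X|/3+w(X-B)$;
- *leans out* if $|X\cap B|\le|X|/3+w(X\cap B)$;
- is *$\theta$-firm* if $|X-B|+w(X\cap B)\le\theta|X|$.

A merge of two disjoint sets is *safe* if both lean in or both lean out.

A set may lean both ways, so a sequence of safe merges can mix labels of $B$ with labels of $S-B$. However, such a set has enough weight to pay for all of its labels, whatever its history. This is why the next bounds do not depend on the number of merges.

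**Lemma 4.2.** *Let $X$ be built from singletons by safe merges, and let $0<\theta\le1/3$.*

(a) *If $X$ is $\theta$-firm, then $|X-B|\le2w(X)$.*

(b) *If $X$ is not $\theta$-firm, then $|X\cap B|\le(2/\theta-1)\,w(X)$.*

**Proof.** A singleton in $B$ leans in, and a singleton outside $B$ leans out. The defining inequalities are additive, so the union of two disjoint sets leaning the same way also leans that way. Hence $X$ leans at least one way. We prove by induction on the merges that

$$\begin{aligned} X\text{ leans in}&\ \Longrightarrow\ |X-B|\le w(X)+w(X-B),\\ X\text{ leans out}&\ \Longrightarrow\ |X\cap B|\le w(X)+w(X\cap B).\end{aligned}\tag{3}$$

Suppose that $X$ leans both ways. Adding the two defining inequalities gives $|X|/3\le w(X)$. Substituting this back into them gives (3).

Suppose that $X$ leans in but not out. If $X$ is a singleton, then $X\subseteq B$ and (3) holds. Otherwise $X$ is the union of two sets that lean the same way. They cannot both lean out, so both lean in. Adding their inequalities from (3) gives the inequality for $X$. The remaining case is symmetric, and (3) is proved.

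A $\theta$-firm set leans in, so (a) follows. Now let $X$ not be $\theta$-firm. If it leans out, then $|X\cap B|\le2w(X)$, which suffices. If it leans in, then by (3)

$$\theta|X|<|X-B|+w(X\cap B)\le2w(X).$$

Therefore

$$|X\cap B|=|X|-|X-B|<(1-\theta)|X|+w(X\cap B)\le\Big(\frac{2(1-\theta)}{\theta}+1\Big)w(X),$$

which is (b). □

**Lemma 4.3.** *Let $\beta=(B,S-B)$. Suppose that a partition of $S$ is built from singletons by safe merges and has at most one $\frac13$-firm cluster. If each of its clusters other than $S$ is a side of $T$, then $d(T,\beta)\le5w(S)$.*

**Proof.** Let $X$ be the firm cluster, or $\emptyset$ if there is none. By Lemma 4.2, $|X-B|\le2w(X)$ and $|B-X|\le5w(S-X)$. Apply (1). □

### 4.3. The guarantee

First observe that

$$k=\lfloor3\mu(\beta)\rfloor\ \Longrightarrow\ \sigma_k(\beta)>2/3. \tag{4}$$

Indeed, $(1-\sigma_k(\beta))(k+1)\le\mu(\beta)<(k+1)/3$.

**Lemma 4.4.** *Assume* (2), *and let $\rho=\sigma_k(\beta)>1/2$. There is a nonnegative weight function $w$ such that*

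(a) *$w(S)\le12k\rho/(2\rho-1)$, and if $k=\lfloor3\mu(\beta)\rfloor$ then also $w(S)\le48\mu(\beta)$;*

(b) *every merge of sets $X,Y$ with $h^{2/3}(X,Y)\le t$ is safe;*

(c) *if $X$ and $Y$ are $\theta$-firm, then $h^{1-\theta}(X,Y)\le t$.*

**Proof.** Let $I=\{i:d(T_i,\beta)\le k\}$ and $\gamma=|I|-N/2=(2\rho-1)N/2$. For $i\in I$, let $E_i$ be the set given by Lemma 4.1 for $T_i$. Define

$$w(x)=\frac2\gamma\,|\{i\in I:x\in E_i\}|.$$

For every $U\subseteq S$ we have $\sum_{i\in I}|U\cap E_i|=(\gamma/2)\,w(U)$. It follows that

$$\text{fewer than }\gamma/2\text{ indices } i\in I \text{ have } |U\cap E_i|>w(U). \tag{5}$$

(a) The first bound follows from $|E_i|\le3k$. For the second, write $\mu=\mu(\beta)$. Trees outside $I$ are at distance more than $3\mu$ from $\beta$, so

$$\sum_{i\in I}d(T_i,\beta)\le N\mu-3\mu(1-\rho)N=N\mu(3\rho-2).$$

By Lemma 4.1, $\sum_{i\in I}|E_i|\le N\mu(9\rho-2)$. Hence $w(S)\le4\mu(9\rho-2)/(2\rho-1)$. This is at most $48\mu$, because $\rho>2/3$ by (4).

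(b) More than $N/2$ trees have a short side $Z_i$ that $\frac23$-holds both $X$ and $Y$. More than $\gamma$ of these trees have $i\in I$. One of the two alternatives in Lemma 4.1(b) therefore occurs for more than $\gamma/2$ of them.

Suppose that it is $Z_i-E_i\subseteq B$. For each such $i$,

$$|X-B|\le|X-Z_i|+|(X-B)\cap E_i|\le|X|/3+|(X-B)\cap E_i|.$$

By (5), the last term is at most $w(X-B)$ for at least one of these indices. So $X$ leans in, and by the same argument so does $Y$. Under the other alternative, exchanging $B$ and $S-B$ shows that both lean out.

(c) For $i\in I$, let $C_i$ be a short side of $T_i$ containing $B-E_i$. By (5), for all but fewer than $\gamma/2$ indices in $I$,

$$|X-C_i|\le|X-B|+|X\cap B\cap E_i|\le|X-B|+w(X\cap B)\le\theta|X|.$$

The same holds for $Y$. So $C_i$ $(1-\theta)$-holds both sets for more than $|I|-\gamma=N/2$ indices. □

**Proof of the bounds in Theorem 4.1.** The function $\rho/(2\rho-1)$ is decreasing, so in part 1 we may take $\rho=\sigma_k(\beta)$. In part 2 take $k=\lfloor3\mu(\beta)\rfloor$ and use (4). Both bounds are immediate if $|B|\le3k$. Otherwise take $w$ from Lemma 4.4.

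Consider the first moment at which no two distinct clusters have $h^{2/3}\le t$. All earlier merges had value at most $t$, so they were safe. By Lemma 4.4(c), at most one current cluster is $\frac13$-firm. Lemma 4.3 gives $d(T^*,\beta)\le5w(S)$, and both bounds follow from Lemma 4.4(a). □

The running time is established in Section 4.4. One consequence of the theorem concerns the unknown true tree. An estimator that is usually close on each branch can be turned, with $O(\log n)$ independent repetitions, into one that is close on all branches together.

**Corollary 4.2.** *Let $T$ be a tree, and let $T_1,\dots,T_N$ be independent random trees on the same labels. Suppose that each bipartition $\beta$ of $T$ has an integer $k_\beta$ with $\Pr[d(T_i,\beta)\le k_\beta]\ge3/4$ for all $i$. With probability at least $1-ne^{-N/72}$, the output $T^*$ satisfies $d(T^*,\beta)\le120k_\beta$ for every bipartition $\beta$ of $T$.*

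**Proof.** By Hoeffding's inequality [11], $\Pr[\sigma_{k_\beta}(\beta)<2/3]\le e^{-2N/12^2}$. There are fewer than $n$ nontrivial bipartitions in $T$. Apply Theorem 4.1 with $\rho=2/3$. □

### 4.4. Evaluating the linkage

**Lemma 4.5.** *Let $\tau\in\{2/3,3/4\}$. After $O(Nn\log n)$ preprocessing, a signature of a set $X$ can be computed in $O(N|X|\log n)$ time, and $h^\tau(X,Y)$ can be computed from two signatures in $O(N\log n)$ time.*

**Proof.** Selection takes linear time, so it suffices to treat one tree $T_i$. Root it at an internal vertex $v_0$ such that the set $L(v)$ of leaves below any $v\ne v_0$ has size at most $n/2$. The sides are these sets $L(v)$ and their complements. Preprocess the tree for lowest common ancestor (lca) queries [10]. A vertex counts as its own ancestor.

Let $p(X)$ be the lowest vertex with $|L(v)\cap X|\ge\tau|X|$. Let $Q(X)$ be the set of lowest vertices with $|L(v)\cap X|>(1-\tau)|X|$. It has at most three members. The signature is $(p(X),Q(X))$. These vertices belong to the tree formed by $X$ and its lcas, which is built in $O(|X|\log n)$ time by sorting $X$ in depth first order.

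The side $L(v)$ holds $X$ exactly when $v$ is an ancestor of $p(X)$. The side $S-L(v)$ holds $X$ exactly when $v$ is an ancestor of no member of $Q(X)$. So if $v=\operatorname{lca}(p(X),p(Y))$ is not $v_0$, then $h_i^\tau(X,Y)=|L(v)|$. Otherwise

$$h_i^\tau(X,Y)=n-\max_{v\notin U}|L(v)|,$$

where $U$ is the set of ancestors of $Q(X)\cup Q(Y)$ and an empty maximum is $0$.

The maximum is attained at a child of a vertex of $U$. Call $v_0$, the members of $Q(X)\cup Q(Y)$, and their pairwise lcas *special*. At a special vertex it suffices to inspect the seven largest children. The other vertices of $U$ form $O(1)$ vertical paths, and each has exactly one child in $U$. Store at every vertex the number of leaves below its largest sibling. What remains is $O(1)$ maximum queries on vertical paths, which jump pointers answer in $O(\log n)$ time. □

After each merge, *Majority Linkage* computes one signature and $O(n)$ new values, and it keeps the values in a priority queue. The total time is $O(Nn^2\log n)$. This completes the proof of Theorem 4.1.

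### 4.5. Nearly linear time

**Theorem 4.3.** *There is a randomized algorithm, with expected running time $O(Nn\log^5(Nn))$, that computes a binary tree $T^*$ from a profile. With probability at least $1-4n^{-3}$, both conclusions of Theorem 4.1 hold for all bipartitions simultaneously, with $60$ and $240$ replaced by $400$ and $1600$.*

Two changes are made. Clusters are compared only along the edges of a sparse graph, and a signature is recomputed only after its cluster has grown appreciably. The graph is a simple form of the reliable spanners of Buchin, Har-Peled and Oláh [3], with edge probabilities as in Kleinberg's model [13].

**Lemma 4.6.** *A connected graph $H$ on $S$ with $O(n\log^3(Nn))$ expected edges can be sampled in expected time $O(Nn+n\log^4(Nn))$ so that the following holds with probability at least $1-4n^{-3}$. Whenever $\beta=(B,S-B)$ has $\sigma_k(\beta)>1/2$, there is a set $J$ such that*

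(a) $|J\triangle B|\le3k$;

(b) *for every $F\subseteq J$ there is a set $K\subseteq J-F$, empty or inducing a connected subgraph of $H$, with $|J-K|\le4|F|$.*

**Proof.** Arrange $n$ positions in a cycle. Form a graph $G$ by joining positions at cyclic distance $j$ independently with probability $\min\{1,21\ln n/j\}$. It contains the cycle and has $O(n\log^2n)$ expected edges. It is generated by skipping over absent edges at each distance.

Choose $\lceil4\log_2(Nn)\rceil$ input trees independently and uniformly. List the leaves of each in the cyclic order of a planar drawing, so that its sides are arcs. Place a copy of $G$ on each of these orders, and let $H$ be the union.

Call a partition $(U,F,W)$ of an arc *bad* if $|F|<|U|\le|W|$ and $G$ has no edge between $U$ and $W$. If the arc has $m$ positions, then $|W|\ge m/3$, and each pair in the arc is an edge with probability at least $\min\{1,21\ln n/m\}$. So a given partition with $|U|=u$ is bad with probability at most $n^{-7u}$. There are at most $n^{2+2u}$ choices of the arc, $U$ and $F$. Summing over $u\ge1$, with probability at least $1-2n^{-3}$ there is no bad partition.

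In that event every arc $J$ satisfies (b). Let $f=|F|$. The components of $G$ on $J-F$ cannot be divided into two groups that each have more than $f$ vertices. If some component has more than $f$ vertices, take it as $K$; then $|J-K|\le2f$. Otherwise $|J-F|\le3f$. For if not, adding components one at a time gives a group of size in $(f,2f]$, and more than $f$ vertices remain. So $K=\emptyset$ will do.

The input trees have at most $2Nn$ bipartitions $\beta'$ in total. For each, fix a set of $\lfloor N/2\rfloor+1$ input trees nearest to $\beta'$. The sample misses one of these sets with probability at most $2Nn(Nn)^{-4}\le2n^{-3}$. Suppose that it meets them all, and let $\sigma_k(\beta)>1/2$. Choose an input bipartition $\beta'$ within $k$ of $\beta$. More than half of the trees are within $2k$ of $\beta'$, and hence so is some sampled tree. That tree has a side $J$ satisfying (a), and $J$ is an arc. □

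**Algorithm** *Sparse Majority Linkage*$(T_1,\dots,T_N)$.

1. Sample $H$. Make each label a cluster $X$, with *snapshot* $X^\circ=X$.
2. While there are at least two clusters:
   - among the pairs of clusters joined by an edge of $H$, choose $X,Y$ minimizing $h^{3/4}(X^\circ,Y^\circ)$, named so that $|X|\ge|Y|$;
   - replace them by $X\cup Y$;
   - give the new cluster the snapshot $X^\circ$ if $|X^\circ|\ge\frac89|X\cup Y|$, and the snapshot $X\cup Y$ otherwise.
3. Return the tree of the merges, with its root suppressed.

**Proof of Theorem 4.3.** Assume that $H$ has the property in Lemma 4.6. Fix $\beta$ and $k$ as in the proof of Theorem 4.1. As before we may assume (2) and take $w$ from Lemma 4.4.

Every cluster satisfies $X^\circ\subseteq X$ and $|X^\circ|\ge\frac89|X|$. A side that $\frac34$-holds $X^\circ$ therefore $\frac23$-holds $X$. A side that $\frac79$-holds $X$ misses at most $\frac29|X|\le\frac14|X^\circ|$ of its labels, so it $\frac34$-holds $X^\circ$.

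Consider the first moment at which no two distinct clusters joined by an edge of $H$ have $h^{3/4}(X^\circ,Y^\circ)\le t$. All earlier merges were safe by Lemma 4.4(b). Call a cluster firm if it is $\frac29$-firm. By Lemma 4.4(c), no edge of $H$ joins two distinct firm clusters.

Take $J$ from Lemma 4.6. Let $F$ consist of the labels of $J$ whose clusters are not firm, and let $K$ be the resulting set. If $K\ne\emptyset$, it lies in a single firm cluster $X$. Otherwise put $X=\emptyset$. By Lemma 4.2,

$$|F|\le|J-B|+8w(S-X),\qquad |X-B|\le2w(X).$$

Hence

$$|X\triangle B|\le|B-J|+4|F|+2w(X)\le12k+32w(S).$$

By (1) and Lemma 4.4(a), $d(T^*,\beta)$ is at most $400k\rho/(2\rho-1)$. For $k=\lfloor3\mu(\beta)\rfloor$ it is at most $1600\mu(\beta)$.

For the running time, keep the edges of $H$ in a priority queue, keyed by the linkage of the snapshots at their ends. An edge inside a cluster is discarded when it reaches the front. When the snapshot of a label's cluster changes, update the label's pointer to it and recompute the keys of the edges at that label.

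Each such change multiplies the size of the snapshot by more than $9/8$. For a label of $X$ this is the rule in step 2. For a label of $Y$ the new snapshot has at least $\frac{16}9|Y|$ labels. So each label sees $O(\log n)$ changes. By Lemma 4.5, signatures cost $O(Nn\log^2n)$ in total, and keys cost $O(N\log^2n)$ per edge of $H$. □

## 5. Selecting from a list of candidate branches

In the setting of [1] the input is a list of bipartitions, which need not come from trees. Lemmas 4.1 and 4.3 give a guarantee for individual branches here as well. Each candidate has its own tolerance, and some candidates may be entirely wrong.

**Theorem 5.1.** *Given bipartitions $\beta_1,\dots,\beta_m$ of $S$, integers $k_j\ge0$ and rational penalties $c_j\ge0$, a tree $T^*$ can be found in polynomial time such that*

$$\sum_{j:\ d(T^*,\beta_j)>120k_j}c_j\ \le\ 4\,\min_T\sum_{j:\ d(T,\beta_j)>k_j}c_j .$$

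*If some tree has $d(T,\beta_j)\le k_j$ for all $j$, then a tree with $d(T^*,\beta_j)\le60k_j$ for all $j$ can be found in polynomial time.*

**Proof.** Let $B_j$ be a smaller part of $\beta_j$. Discard the candidates with $|B_j|\le3k_j$, since every tree is within $3k_j$ of them. Order the rest so that $t_j=|B_j|+k_j$ is nondecreasing. Solve the following linear program in nonnegative variables $z_j$ and $e_{jx}$:

$$\begin{aligned}
&\textstyle\sum_j c_jz_j\ \text{ is minimized},\\
&\textstyle\sum_{x\in S}e_{jx}\le3k_j &&\text{for each } j,\\
&z_j+z_l+e_{jx}+e_{jy}+e_{lx}+e_{ly}\ge1 &&\text{for } j<l,\ x\in B_j\cap B_l,\ y\in B_j-B_l .
\end{aligned}$$

Every tree $T$ gives a feasible solution whose value is its penalty. If $d(T,\beta_j)>k_j$, put $z_j=1$ and $e_j=0$. Otherwise put $z_j=0$, and let $e_j$ be the indicator of the set $E_j$ from Lemma 4.1. A violated constraint would have $z_j=z_l=0$ and $x,y\notin E_j\cup E_l$. By Lemma 4.1(a), $x$ and $y$ then lie in a side of size at most $t_j\le t_l$. By Lemma 4.1(b), $\beta_l$ does not separate them, a contradiction.

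Drop the candidates with $z_j\ge1/4$. Their total penalty is at most four times the optimum. For the others let $F_j=\{x:e_{jx}\ge1/8\}$, so that $|F_j|\le24k_j$. The constraints imply that, for retained candidates $j\le l$,

$$B_j-F_j-F_l\ \text{ is contained in } B_l \text{ or in } S-B_l. \tag{6}$$

Start from singleton clusters and process the retained candidates in order. At step $j$, merge into one, two at a time, all clusters $X$ with $|X\cap(B_j-F_j)|\ge2|X|/3$. After the last step, merge the remaining clusters arbitrarily. Let $T^*$ be the tree of the merges.

Fix a retained $l$, and use Definition 4.2 with $B=B_l$ and $w$ the indicator of $F_l$. Let $j\le l$. In the first case of (6), every cluster selected at step $j$ satisfies

$$|X-B_l|\le|X|/3+|(X-B_l)\cap F_l|,$$

so it leans in. In the second case every such cluster leans out. Thus all merges up to and including step $l$ are safe. The clusters selected at step $l$ are exactly the $\frac13$-firm ones, so at most one firm cluster remains afterwards. Lemma 4.3 gives $d(T^*,\beta_l)\le5|F_l|\le120k_l$.

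If some tree meets all tolerances, the program is feasible with $z=0$. Then (6) holds with $F_j=\{x:e_{jx}\ge1/4\}$, and $|F_j|\le12k_j$ gives the factor $60$. □

In particular, trying each common tolerance approximates $\min_T\max_j d(T,\beta_j)$ within a factor of $60$. Theorem 5.1 bounds the penalty of the rejected candidates. It therefore does not conflict with the inapproximability of maximizing the number of accepted ones, which comes from Clique [1,7].

## 6. Conclusions

The majority rule survives when exact occurrence of a branch is relaxed to occurrence up to leaf relocations. A majority $\rho$ at distance $k$ guarantees distance $O(k\rho/(2\rho-1))$ in a single consensus tree, and this order is best possible. We close with three remarks.

- By Theorem 4.1, every nontrivial bipartition with transfer bootstrap support at least $1-\epsilon$ is in the consensus up to $240\epsilon(p-1)$ relocations, where $p$ is the size of its smaller part. No reference tree has to be chosen first.
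- The consensus is binary, so it may also have poorly supported edges. By the triangle inequality, an edge within distance $r$ of $\beta$ has $(k+r)$-support at least $\sigma_k(\beta)$. The edges that represent well supported bipartitions are therefore supported themselves, at this larger tolerance, and the others can be contracted.
- The constants have not been optimized. For $k\ge1$ the bounds are informative only when both parts of a branch are much larger than $k$. The best constant in part 1 of Theorem 4.1 lies between $1$ and $60$. Determining it, and testing *Majority Linkage* on biological data, remain to be done.
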